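# The modular opportunistic replacement problem: an approximation scheme for ageing parts in hierarchies of fixed height

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study opportunistic replacement in a system whose parts are grouped into nested modules. A part can be reached only by opening, at a cost, every module that contains it. Costs are independent of time, the parts have independent lives, and each part has a life limit and an arbitrary non-decreasing failure rate. We show that, for every fixed height of the hierarchy and every fixed $\varepsilon>0$, one can compute in polynomial time a randomized policy whose long-run average cost is at most $1+\varepsilon$ times that of the best adaptive policy. The numbers of modules and parts, and the ranges of the lives and costs, are unrestricted. Over a finite horizon the guarantee holds up to the cost of $2+\varepsilon$ complete overhauls. The proof shows that modules working on different time scales can be coordinated almost optimally through subsidies that depend only on the calendar. The degree of the polynomial is very large, so the result concerns tractability in principle.

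## 1 Introduction

Much of the cost of maintaining complex equipment is the cost of getting at its parts. Before a turbine disc can be changed, the engine must be taken off the aircraft and the turbine module must be taken out of the engine. A failure therefore creates opportunities of different quality. Parts in the same module become cheap to replace, while parts in other modules are spared only the engine removal. Using these opportunities well requires weighing the remaining lives of all parts against the failures that may occur later.

Almgren, Andréasson, Patriksson, Strömberg, and Wojciechowski [2] analyse a deterministic model with one shared set-up cost, motivated by the RM12 jet engine. They point out two features of that engine which the model lacks. First, life-limited parts are mixed with parts whose lives are random and are well described by Weibull distributions. Second, the engine is modular. Their case study accordingly treats one module at a time and plans with expected lives. The underlying question is whether nearly optimal decisions can be computed for the whole engine, with the actual life distributions.

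This paper answers that question affirmatively for the long-run average cost, when the lives are independent, the failure rates are non-decreasing, and the hierarchy has a fixed height. The hierarchy engine–module–part has height three, and farm–turbine–assembly–part has height four. The comparison is with all adaptive policies, whose state is the vector of all ages.

The main difficulty is that opportunities are produced by the policy itself. A large population of slowly ageing parts may fail often enough to supply most of the opportunities used by a short-lived part. The supply oscillates if the slow parts are replaced together, and it is steady if their replacements are staggered. We have no convexity property that would favour the steady supply. Hence the time scales cannot be optimized separately, and the same interaction occurs in every module. We show that, after a small modification of the instance, each module needs to follow only a bounded number of time scales.

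## 2 The modular replacement model

Let $\mathcal V$ be the node set of a rooted tree, with $n=|\mathcal V|$. The leaves, indexed by $i$, are the *parts*, and the other nodes are the *modules*. We write $u\preceq v$ if $u$ equals $v$ or is a descendant of $v$. Let $h(v)$ be the number of nodes on the path from the root to $v$. The *height* of the tree is $\max_v h(v)$.

At a maintenance occasion one *opens* a set of nodes that is closed under taking parents, and pays $c_v>0$ for each node $v$ in it. To open a part is to replace it by a new one. Maintenance takes no time, and a complete overhaul costs $c(\mathcal V)=\sum_v c_v$.

The age of part $i$ may never exceed its life limit $T_i\in(0,\infty)$. At age $x$ the part fails at rate $\lambda_i(x)$, independently of the other parts, where $\lambda_i:[0,T_i]\to\mathbb R_+$ is non-decreasing. A failed part must be replaced at once, at an additional cost $b_i\ge0$. The full cost of a failure is thus
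$$D_i=b_i+\sum_{v\succeq i}c_v .$$
The data are rational and written in binary. At rational ages, $\lambda_i$ takes rational values that can be computed in polynomial time.

**Definition 1** (modular opportunistic replacement problem). Starting from new parts, find a non-anticipative, possibly randomized policy that minimizes the *cost rate* $\limsup_{t\to\infty}t^{-1}\mathbb E[\text{cost in }[0,t]]$. The infimum is denoted by $\mathrm{OPT}$. □

Height two with $b_i=0$ gives the long-run version of the stochastic problem in [2, Def. 3], and $\lambda_i=0$ gives a deterministic life.

**Theorem 1** (approximation scheme). *Fix $H$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm which, for each instance of Definition 1 of height at most $H$, computes a randomized policy with cost rate at most $(1+\varepsilon)\mathrm{OPT}$. Each decision of the policy takes polynomial time.*

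We represent failures by independent unit-rate Poisson processes $\Pi_i$ on $\mathbb R_+^2$. Part $i$ fails at time $t$ if $\Pi_i$ has a point $(t,z)$ with $z\le\lambda_i(x)$, where $x$ is the age just before $t$. Policies may observe all past points below any fixed height. This gives them no extra power, since the heights of failures, and the points that are not failures, can be generated by randomization. Three facts follow directly.

- **Monotonicity.** A policy remains feasible, and suffers no new failures, if openings are added to it, failure rates or initial ages are lowered, or life limits are raised.
- **Scaling.** Replacing every $\lambda_i(x)$ by $\kappa\lambda_i(\kappa x)$ and every $T_i$ by $T_i/\kappa$ multiplies $\mathrm{OPT}$ by $\kappa$.
- **Cost identity.** Call an opening of $v$ *planned* if no part $i\preceq v$ fails at that moment. Almost surely no two failures coincide, so
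$$\text{cost}=\sum_v c_v\cdot\#\{\text{planned openings of }v\}+\sum_iD_i\cdot\#\{\text{failures of }i\}.\tag{1}$$

Lives without a limit, such as Weibull lives with shape parameter at least one, can be given a large artificial limit $T$. This raises $\mathrm{OPT}$ by at most $c(\mathcal V)/T$, as is seen by adding periodic overhauls. Moreover, $\lambda_i$ may be replaced by any non-decreasing rational approximation between $\lambda_i$ and $(1+\varepsilon)\lambda_i$. By scaling and monotonicity this costs at most a factor $1+\varepsilon$.

Section 3 reviews related work. Section 4 bounds the failure rates that need to be considered. Section 5 reduces the problem to one with finitely many stages. Section 6 solves the latter approximately and proves Theorem 1.

## 3 Literature overview

Opportunistic replacement of randomly failing parts goes back to Radner and Jorgenson [14]. Özekici [12] derives structural properties of optimal multi-component policies and shows that they can be complicated. Nicolai and Dekker [11] survey the area and note how little is known about multiple set-up activities. For a single set-up cost, the stochastic problem of [2] has been approached through two-stage models [13], lower bounds [9], and stochastic programming heuristics [17]. These methods do not come with polynomial-time guarantees relative to the best adaptive policy.

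Worst-case results for nested set-up costs concern deterministic lives. Van Dijkhuizen and van Harten [16] cluster frequency-constrained jobs with shared set-ups. Levi, Magnanti, Muckstadt, Segev, and Zarybnisky [10] obtain constant-factor guarantees for modular systems with life limits, also under submodular costs. Bosman et al. [5] give a 2-approximation for a replenishment problem on trees that has the same structure. Both [10] and [5] allow arbitrary height. Segev [15] obtains an approximation scheme for deterministic joint replenishment with one shared cost, by separating time scales. We know of no published approximation scheme that combines nested set-up costs with random lives.

Several of our tools are borrowed. Time scales are separated by the shifting technique of Hochbaum and Maass [8]. The search for a wide range of sizes that carries little weight is familiar from strong regularity lemmas [3]. Coordination by prices is standard for weakly coupled dynamic programs [1], and the near-convexity of a sum of many small subsystems is classical [4]. Our lower bound uses martingales built from value functions, as in information relaxation duality [7]. What is added here is the truncation of Section 4, the reduction of Section 5, and the proof that prices of bounded complexity suffice despite the interaction between time scales.

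## 4 Bounding the failure rates

From now on $1/\varepsilon\ge2$ is an integer, and $O(\cdot)$ hides factors that depend only on $H$. For positive numbers $a_i$ attached to the parts, we put $a_v=\min_{i\preceq v}a_i$. Likewise $T_v=\min_{i\preceq v}T_i$.

The next result replaces the instance by a slightly more pessimistic one. In the new instance, running every part at its largest failure rate costs only a constant multiple of $\mathrm{OPT}$.

**Proposition 1** (normalized instance). *One can compute in polynomial time numbers $0<a_i\le T_i'$ and non-decreasing rates $\lambda_i'$ on $[0,T_i']$, constant on $[0,a_i]$, with the following properties, where $m_i=\lambda_i'(T_i')$.*

*(a) If $x\le T_i'$, then $x+\varepsilon a_i\le T_i$ and $\lambda_i(x+\varepsilon a_i)\le\lambda_i'(x)$.*

*(b) The instance $(\lambda',T')$ has optimal cost rate $\mathrm{OPT}'\le(1+O(\varepsilon))\mathrm{OPT}$.*

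*(c) For a constant $\Gamma\ge1$ computable from $\varepsilon$ and $H$,*
$$U:=\sum_vc_v/a_v+\sum_iD_im_i\le\Gamma\cdot\mathrm{OPT}.$$

*Proof.* **Step 1: time scales.** For a vector $a$ of integer powers of two with $a_i\le T_i$, let
$$G(a)=\sum_vc_v/a_v,\qquad F(a)=\sum_iD_i\lambda_i(a_i).$$
Let $a^0$ minimize $\varepsilon^2G+F$. Comparison with the largest admissible vector bounds each $c_i/a_i^0$, so only polynomially many powers of two are relevant. Hence $a^0$ can be found by dynamic programming on the tree.

Consider any policy and a horizon $t$. Let $N_v$ be the expected number of openings of $v$ in $(0,t]$, and let $J_t=(\mathbb E[\text{cost in }[0,t]]+c(\mathcal V))/t$. Let $a_i^t$ be the largest power of two not exceeding $\varepsilon t/(N_i+1)$. Then $a_i^t\le T_i$, and the expected time during which part $i$ is younger than $a_i^t$ is at most $\varepsilon t$. Since $N_i\le N_v$ for $i\preceq v$, and by (1),
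$$\varepsilon^2G(a^t)\le2\varepsilon J_t,\qquad F(a^t)\le J_t/(1-\varepsilon).\tag{2}$$
It follows that
$$\varepsilon^2G(a^0)+F(a^0)\le3\,\mathrm{OPT}.\tag{3}$$

**Step 2: age limits.** Put $A=4\varepsilon^{-H-2}$. Let $\Phi_u(x)=\sum_{i\preceq u}D_i\lambda_i(x)$ for $x\le T_u$, and $\Phi_u(x)=\infty$ for $x>T_u$. Let $x_u$ be the largest number $x=a_u^0(1+\varepsilon)^k$, $k\in\mathbb Z_+$, such that $k=0$ or $\Phi_u(x)\le Ac_u/a_u^0$. Define
$$L_u=\max_{v\succeq u}x_v,\qquad L_u'=(1+\varepsilon)^{h(u)+1}L_u .$$
Then $a_u^0\le L_u\le T_u$ and
$$\sum_iD_i\lambda_i(L_i)\le\sum_u\Phi_u(x_u)\le A\,G(a^0)+HF(a^0).\tag{4}$$

**Step 3: enforcing the limits.** Let $\pi$ be a policy of finite cost rate. We add openings to it so that no node $u$ stays closed for longer than $L_u'$.

Let $\tau_u(s)$ be the first time after $s$ at which $\pi$ opens $u$, and let $\mathcal F_s$ be the history at time $s$. At $s=0$, and whenever $u$ is opened at a time $s$, give $u$ the deadline
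$$t_u=\min\Big\{\inf\big\{t:\ \mathbb P(\tau_u(s)>t\mid\mathcal F_s)\le\varepsilon^{h(u)}\big\},\ \ s+L_u'\Big\}.\tag{5}$$
The new policy opens the root when $\pi$ does so or when its deadline arrives. Whenever it opens a node $v$, it computes the new $t_v$. It then opens each child $u$ that $\pi$ opens or that has $t_u<t_v$.

If $u$ and its parent $v$ are opened together, then (5) gives $t_u\ge t_v$. Hence $t_u\ge t_v$ holds at all times, and every deadline is met.

We now count the *extra* openings of $u$, that is, those not made by $\pi$. Consider one at time $s$. Let $s_0$ be the preceding opening of $u$, and let $t_u$ be the deadline set at $s_0$. Call the event $\{\tau_u(s_0)>t_u\}$ a *miss*. Given $\mathcal F_s$, a miss has probability at least $\varepsilon^{h(u)-1}$. Indeed, for the root it has already occurred. For another node, $t_u$ is smaller than the new deadline of the parent, so with at least this probability $\pi$ does not even open the parent in $(s,t_u]$.

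If the first term of (5) defined $t_u$, then a miss has probability at most $\varepsilon^{h(u)}$ given $\mathcal F_{s_0}$. Therefore the opening that follows $s_0$ is extra with probability at most $\varepsilon$.

Otherwise $t_u=s_0+L_u'$, and then $s-s_0\ge\varepsilon L_u'/2$. This is clear for the root. For a node with parent $v$ it follows from $t_u<s+L_v'$ and $L_v'\le L_u'/(1+\varepsilon)$. In case of a miss, $(s_0,s]$ lies in a gap of length $g>L_u'$ between two openings of $u$ by $\pi$. Such a gap contains at most $2g/(\varepsilon L_u')$ of these intervals. During its last $\varepsilon g/2$ time units, all parts below $u$ have age at least $(1+\varepsilon)x_u$ under $\pi$. By the choice of $x_u$, their failures then generate expected cost at rate at least $Ac_u/L_u'$. Consequently, the expected cost of the extra openings of this second kind in $(0,t]$ is at most
$$\varepsilon^{1-H}\,\frac{4}{A\varepsilon^2}\,\phi_u=\varepsilon\phi_u,$$
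where $\phi_u$ is the expected cost under $\pi$ of the failures below $u$ in $[0,t+T_u]$.

The expected number $E_u$ of extra openings in $(0,t]$ thus satisfies
$$c_uE_u\le\varepsilon c_u(1+N_u+E_u)+\varepsilon\phi_u .$$
The same count, restricted to the first $k$ openings and with $k\to\infty$, shows that $E_u$ is finite. Summing over $u$, we find that the new policy $\pi'$ has cost rate at most $1+O(\varepsilon)$ times that of $\pi$.

**Step 4: flattening and scaling.** Consider the instance with life limits $(1+\varepsilon)^{H+1}L_i$ and rates
$$\tilde\lambda_i(x)=\lambda_i\big(\min\{\max\{x,a_i^0\},L_i\}\big).$$
The policy $\pi'$ becomes feasible for it if we also open the path to $i$ at every point $(t,z)\in\Pi_i$ with $\lambda_i(x)<z\le\lambda_i(a_i^0)$, where $x$ is the age under $\pi'$.

Define $a^t$ and $J_t$ from $\pi'$, and let $a''=\min\{a^0,a^t\}$ componentwise. The added cost per unit time on $[0,t]$ is at most $\varepsilon F(a^0)+F(a^0)-F(a'')$. Since $G(a'')\le G(a^0)+G(a^t)$, the optimality of $a^0$ gives $F(a^0)-F(a'')\le\varepsilon^2G(a^t)$. By (2) and (3), this instance has optimal cost rate at most $(1+O(\varepsilon))\mathrm{OPT}$.

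Finally, let $\kappa=(1+\varepsilon)^{H+2}$ and put
$$\lambda_i'(x)=\kappa\tilde\lambda_i(\kappa x),\qquad T_i'=L_i/(1+\varepsilon),\qquad a_i=a_i^0/\kappa .$$
Scaling gives (b), and (3)–(4) give (c). For $x\le T_i'$ we have $x+\varepsilon a_i\le(1+\varepsilon)\max\{x,a_i\}$. The right-hand side is at most both $L_i$ and $\max\{\kappa x,a_i^0\}$, which gives (a). □

Fix a constant $\gamma\le\varepsilon/(2\Gamma)$ with $1/\gamma$ an integer. By (c), additive errors of size $O(\gamma)U$ are affordable.

## 5 Reduction to a staged problem

### 5.1 Levels, clusters, and ports

Put $m_v=\sum_{i\preceq v}m_i$ and $r_v=m_v+1/a_v$. The number $r_v$ measures how fast events occur at $v$. It does not increase towards the leaves, and $\sum_vc_vr_v\le U$.

We shall choose constants $K$, $B$, $R$, and $\eta$ so that little weight lies between the sizes treated as large and those treated as small. Define
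$$Q(B,R)=(1+1/\gamma)^{HB^{HR+1}},\qquad f(B,R)=33\gamma^{-2}(HBR)^4\,Q(B,R).$$
Given an integer $K$, let $B=K^{1/\gamma^2}$, $R_0=1$, and $R_{k+1}=f(B,R_k)$. Put $K^+=R_{1/\gamma}$, so that $K^+>K$.

**Choice of $K$.** Let $K_0=\gamma^{-2}$ and $K_{j+1}=K_j^+$. Give each pair $u\prec v$ the weight $c_vm_u$. The total weight is at most $HU$. We can therefore choose $K=K_j$, with $j<1/\gamma$, such that the pairs with
$$1/K^+<m_u/r_v\le1/K\tag{6}$$
have total weight at most $\gamma HU$. This fixes $B$.

**Choice of levels.** For $\theta\in\{1,K,\dots,B/K\}$ and $\ell\in\mathbb Z$, put $\delta_\ell=\theta B^\ell$. The *level* of $v$ is the integer $\ell$ with
$$\gamma/B<\delta_\ell r_v\le\gamma,$$
and we write $\delta_v=\delta_\ell$. Higher levels are slower, and levels do not decrease towards the leaves.

Call $v$ *marginal* if $\delta_vr_v\le\gamma K/B$. Each node is marginal for exactly one of the $\gamma^{-2}$ values of $\theta$. Choose $\theta$ so that the sum of $c_vr_v$ over the marginal nodes is at most $\gamma^2U$. Now $1/(B\delta_v)$ is less than $r_v/\gamma$ for every node, and less than $r_v/(\gamma K)$ for a node that is not marginal. Hence
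$$\sum_v\frac{c_v}{B\delta_v}\le2\gamma U.\tag{7}$$

A *cluster* $C$ is a maximal connected set of nodes of equal level. We write $\ell(C)$ for this level, $\delta_C=\delta_{\ell(C)}$, and $\bar C$ for $C$ together with all its descendants. The clusters form a tree, and distinct clusters of equal level have disjoint sets $\bar C$. Put
$$m_C=\sum_{i\in\bar C}m_i\le\gamma/\delta_C,\qquad U_C=\sum_{i\in\bar C}D_im_i,$$
and let $U_{C,\ell}$ be the contribution to $U_C$ of the parts of level $\ell$. Note that $\sum_CU_C\le HU$.

**Choice of $R$ and $\eta$.** Choose $R=R_k$ and $\eta=1/f(B,R)$, with $k<1/\gamma$, such that the sum of $U_{C,\ell}$ over the pairs $(C,\ell)$ satisfying
$$\eta U_C<U_{C,\ell}\le U_C/R\tag{8}$$
is at most $\gamma HU$. This is possible because each pair satisfies (8) for at most one $k$. For every such pair, the parts of level $\ell$ in $\bar C$ are called *muted*. Their failures will not be used as opportunities. We have
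$$\sum_{i\text{ muted}}D_im_i\le\gamma HU.\tag{9}$$
All of $K$, $B$, $R$, and $1/\eta$ are bounded in terms of $\varepsilon$ and $H$.

A child cluster $C'$ of $C$ is *large* if $m_{C'}\delta_C>\eta$. The cluster $C$ will not use the failures below its large children. The resulting loss satisfies
$$\sum_C\ \sum_{C'\text{ a large child of }C}\ \sum_{v\in C\text{ above }C'}c_vm_{C'}\le(\gamma^2+\gamma H)U.\tag{10}$$
Indeed, marginal nodes $v$ contribute at most $\gamma^2U$. If $v$ is not marginal and $u$ is the top node of $C'$, then $m_u/r_v>\eta\ge1/K^+$ and $m_u\le\gamma/(B\delta_v)<r_v/K$. So the pair satisfies (6).

**Ports.** A node $w\in C$ is a *port* if $m_w\ge1/(B\delta_C)$. A cluster has at most $B$ ports at each depth, hence at most $HB$ in all. A part $i\in\bar C$ *feeds* the lowest port $w\succeq i$ of $C$, provided that such a port exists and that $i\notin\bar C'$ for every large child $C'$. For any child $C'$, the parts of $\bar C'$ either all feed one port of $C$ or feed none. In the first case we say that $C'$ feeds this port.

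Let $d_w$ be the sum of $c_v$ over the nodes $v\succeq w$ of $C$. The numbers $d_w$ of all ports fed by a part $i$, in all clusters, sum to at most $D_i$. If $C'$ feeds $w$, then $d_wm_{C'}\le\eta Bd_wm_w\le\eta BU_C$. Therefore
$$\sum_{w}\ \sum_{C'\text{ feeds }w}(d_wm_{C'})^2\le\eta BU_C^2,\tag{11}$$
where $w$ runs over the ports of $C$ and $C'$ over its children.

### 5.2 The staged problem

The following problem describes the system at a random moment. The time up to that moment is written in base $B$. It is traversed first in long steps and then in successively shorter ones.

Each part has an integer *counter* $k_i$, which represents the age $k_i\delta_i$. Its *output* $y_i$ is the rate at which it supplies opportunities. We put $y_i=0$ if $i$ is muted. Otherwise $y_i$ is $\lambda_i'(k_i\delta_i)$ rounded down to a multiple of $1/(nB\delta_i)$.

**Definition 2** (staged problem). The levels are processed in decreasing order, from the highest occupied level to the lowest. Level $\ell$ consists of $\omega_\ell$ steps, where the *digits* $\omega_\ell$ are independent and uniform on $\{0,\dots,B-1\}$. Before each possible step it is announced only whether the step takes place. The counters of the level start at zero and are frozen when the level ends. In a step, the following happens in each cluster $C$ of level $\ell$.

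1. An independent uniform *draw* $\xi\in[0,1]$ is observed. The ports of $C$ own fixed disjoint subintervals of $[0,1]$, that of $w$ having length $\delta_C\sum_{i\text{ feeds }w}m_i$. The port $w$ is *struck* if $\xi$ lies in the initial portion, of length $\delta_C\sum_{i\text{ feeds }w}y_i$, of its subinterval. The nodes $v\succeq w$ of $C$ are then *free*.
2. After all draws of the step are observed, a set $X\subseteq C$ is chosen that is closed under taking parents within $C$. The counters of the parts in $X$ become zero, and the other counters of $C$ increase by one. It is required that $k_i\delta_i\le T_i'$.

The cost of $C$ is
$$\operatorname{cost}(C)=\frac1{\delta_C}\sum_{v\in X,\ v\text{ not free}}c_v+\sum_{i\in C}D_i\lambda_i'(k_i\delta_i).$$
The first sum refers to the last step of the level and is zero if there is no step. The second uses the final counters. The least expected total cost is denoted by $Z^*$. □

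We regard a strategy as a function of the draws, the announcements, and possibly an initial random seed. With this convention, outputs affect the costs but not the decisions or their feasibility. A strategy is *local* if the decisions in each cluster depend only on the seed, the digits of higher levels, and the draws of that cluster.

**Proposition 2** (equivalence of the two problems).

*(a) $Z^*\le\mathrm{OPT}'+O(\gamma)U$.*

*(b) A local strategy of expected cost $Z$ yields a policy for the original instance with cost rate at most $Z+O(\gamma)U$.*

*Proof.* We begin with a construction common to both parts. Divide time into *cells* $(k\delta_\ell,(k+1)\delta_\ell]$ of each level $\ell$. A *block* of level $\ell$ is a cell of level $\ell+1$, and a block of the highest occupied level is a *period*.

Suppose that for each cluster and each of its cells a set $X$ is determined by the end of the cell. Update the counters at the ends of the cells as in Definition 2, and reset them to zero at the ends of their blocks. This defines rates $\hat\lambda_i(t)=\lambda_i'(k_i\delta_i)$ and outputs $y_i(t)$ that are constant on the cells of $i$. A point $(t,z)\in\Pi_i$ with $z\le\hat\lambda_i(t)$ is an *alarm*. It is a *hit* on the port $w$ if $i$ feeds $w$ and $z\le y_i(t)$.

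Given the past, the hits on the ports of $C$ during one of its cells form independent Poisson processes. Their rates $\nu_w=\sum_{i\text{ feeds }w}y_i$ are constant and sum to at most $\gamma/\delta_C$. Thus the probability that there is a hit and that the first hit is on $w$ lies between $(1-\gamma)\delta_C\nu_w$ and $\delta_C\nu_w$. At the first hit, generate $\xi$ uniformly in the portion that strikes that port. If there is no hit, generate $\xi$ at the end of the cell, from the residual distribution that makes it uniform on $[0,1]$ overall.

Now choose uniformly a cell of the lowest occupied level within a given period, and let $\omega_\ell$ be the base-$B$ digits of its index. The portion of the period before this cell consists of $\omega_\ell$ cells of level $\ell$, for decreasing $\ell$. Take these cells as the steps. They are disjoint in time, and clusters of equal level have disjoint subtrees. So the draws of each step are independent and uniform given the past. The frozen counters are exactly those in force during the later steps.

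We thus obtain a run of the staged problem. Its expected cost equals the expectation of
$$\sum_iD_i\int\hat\lambda_i(t)\,dt+\sum_{C}\ \sum_{\text{cells of }C}\ \sum_{v\in X,\ v\text{ not free}}c_v\tag{12}$$
over the period, divided by the length of the period. The last cell of each block is omitted from the second term.

(a) Take any policy for $(\lambda',T')$, and let $X$ consist of the nodes of the cluster that it opens during the cell. At the start of a cell, $k_i\delta_i$ is at most the true age, so these choices are feasible. They use information beyond the draws, but future draws and announcements are independent of that information. By backward induction, their expected staged cost is at least $Z^*$ in every period.

Call an alarm of $i\preceq v$ *lost* for $v$ if $v$ is not free in the cell of $v$ that contains the alarm. A lost alarm has one of five causes.

- The node $v$ is not a port. Such alarms have rate at most $1/(B\delta_v)$.
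- The part $i$ is muted.
- The part $i$ lies in or below a large child of the cluster of $v$.
- The alarm is not a hit because of the rounding of $y_i$. Such alarms have total rate at most $1/(B\delta_v)$.
- The alarm is a hit but not the first one of the cell. Such alarms have average rate at most $\gamma m_v$.

By (7), (9), and (10), the rates of lost alarms, weighted by $c_v$, sum to $O(\gamma)U$.

If $v\in X$ is not free, then its cell contains a planned opening of $v$, a failure below $v$ that is not an alarm, or an alarm lost for $v$. Comparing with (1), we see that the expectation of (12) exceeds the expected cost of the policy by at most the weighted number of lost alarms plus
$$\sum_iD_i\,\mathbb E\int\big(\hat\lambda_i(t)-\lambda_i'(\text{age of }i)\big)^+dt .$$
The integrand is at most $m_i$. It is positive only in cells in which $i$ is replaced while $k_i\delta_i>a_i$. Since $\delta_i\le\gamma a_i$, each such cell is preceded by more than $1/\gamma$ cells without a replacement. The last display is therefore at most $\gamma U$ per unit time. Averaging over periods proves (a).

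(b) Use the local strategy, with a new seed in each period and with the digits read from the calendar. Open the following nodes.

- At each alarm of $i$, open the path from the root to $i$.
- In each cell of $C$ other than the last of its block, open $X$ as soon as $\xi$ is generated. By locality, $X$ is known at that moment.
- At the end of each block of level $\ell$, open all nodes of level $\ell$.

The opened sets are closed under taking parents. At a hit the path above $C$ is open, and the end of a cell is the end of a block for every lower level.

The age of part $i$ is at most $(k_i+2)\delta_i\le k_i\delta_i+\varepsilon a_i$. By Proposition 1(a), the life limits are respected and every failure is an alarm.

The expected cost is covered by (12), with two exceptions. The openings at the ends of blocks cost at most $2\gamma U$ per unit time, by (7). A free node $v$ must be paid for if $\xi$ was generated without a hit. This has probability at most $\gamma\delta_vm_v$ per cell, and so costs at most $\gamma U$ per unit time in total. □

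## 6 Solving the staged problem

### 6.1 Subsidies and single clusters

A level $\ell$ is *marked* at $C$ if $U_{C,\ell}>U_C/R$ and $\bar C$ contains a part of level $\ell$ that is not muted. Let $S_C$ be the set of levels marked at $C$ or at one of its ancestors. Then $|S_C|\le HR$. The definition of muted parts gives the dichotomy
$$\ell\notin S_C\ \Longrightarrow\ \text{all parts of level $\ell$ in $\bar C$ are muted, or }\ U_{C,\ell}\le\eta U_C.\tag{13}$$

A *subsidy* for $C$ is a function $p$ of the digits $(\omega_\ell)_{\ell\in S_C}$, with values between zero and the sum of $c_v$ over the nodes above $C$. It represents what those nodes pay for opportunities. Let $Y_C$ be the sum of the final outputs in $\bar C$, and let $\operatorname{cost}(\bar C)$ be the total cost of the clusters in $\bar C$. Define
$$V_C(p)=\min\mathbb E[\operatorname{cost}(\bar C)-pY_C],$$
where the minimum is over all strategies for $\bar C$. For the root cluster, $V_C(0)=Z^*$.

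Fix $C$ and $p$, and let $\sigma$ be the vector of the digits $\omega_\ell$ with $\ell\in S_C$ and $\ell>\ell(C)$. The *inflow* $\Lambda_w$ at a port $w$ of $C$ is the total final output of the parts outside $C$ that feed $w$. It lies in $[0,M_w]$, where $M_w$ is the sum of $m_i$ over these parts. Note that $\sum_wd_wM_w\le U_C$.

Let $g(\Lambda,\sigma)$ be the least conditional expectation of $\operatorname{cost}(C)-p\sum_{i\in C}y_i$, given $\sigma$ and the inflow vector $\Lambda$.

**Proposition 3** (a single cluster).

*(a) For any fixed strategy, changing the inflow from $\Lambda$ to $\Lambda'$ raises the expected cost of $C$ by at most $\sum_wd_w(\Lambda_w-\Lambda'_w)^+$.*

*(b) For rational $\Lambda$ and $p$, the value $g(\Lambda,\sigma)$, an optimal strategy, and its expected final output given $\omega_{\ell(C)}$ can be computed in polynomial time.*

*Proof.* (a) The draw of the last step falls in the portion lost by $w$ with probability $\delta_C(\Lambda_w-\Lambda_w')^+$. The cost then rises by at most $d_w/\delta_C$.

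(b) The problem is a finite Markov decision problem. Some optimal strategy is deterministic and depends only on the *history*, by which we mean the sequence recording which port, if any, was struck in each step. There are at most $(HB+2)^B$ histories.

Label each node by the set of histories after which it belongs to $X$. The number of labels is bounded by a constant. Feasibility means that the label of a node is contained in that of its parent in $C$, and that the label of each part respects its life limit.

The label of a part determines its output after every history. Form a table that lists, for each port and history, the total output of the parts of $C$ feeding that port. Its entries are multiples of $1/(nB\delta_C)$ and are at most $1/\delta_C$. Hence there are polynomially many possible tables.

For a fixed table, the probabilities of all histories are known. The objective is then a sum of terms that each depend on the label of one node. A cheapest feasible labelling that produces exactly this table is found by dynamic programming on the tree, adding children one at a time. The state is the label of the current node together with the partial table. Finally, minimize over the tables. The expected outputs follow from the probabilities of the histories. □

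### 6.2 Coordinating the clusters

A *plan* for $C$ is a function $s$ of $\sigma$ with $s_w\in\{0,\gamma M_w,2\gamma M_w,\dots,M_w\}$ for each port $w$. It is a target for the inflow.

Let $\mathcal Q$ be the set of functions $q$ of $\sigma$ with $q_w\in\{0,\gamma d_w,2\gamma d_w,\dots,d_w\}$. Then $|\mathcal Q|\le Q(B,R)$. For a child $C'$, put $q_{C'}=q_w$ if $C'$ feeds $w$, and $q_{C'}=0$ if it feeds no port of $C$. Then $p+q_{C'}$ is a subsidy for $C'$.

An optimal strategy may let each child react to everything that happens in all the others. The next result shows that this gains little over a fixed plan supported by subsidies.

**Proposition 4** (decomposition bound). *For every cluster $C$ and subsidy $p$,*
$$V_C(p)\ \ge\ \min_s\max_{q\in\mathcal Q}\Big\{\mathbb E[g(s,\sigma)+q\cdot s]+\sum_{C'}V_{C'}(p+q_{C'})\Big\}-2\gamma U_C,$$
*where $s$ runs over the plans and $C'$ over the children of $C$.*

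*Proof.* Fix a deterministic optimal strategy for $\bar C$, and put
$$Z=\sum_{C'}\big(\operatorname{cost}(\bar C')-pY_{C'}\big).$$
Then $V_C(p)=\mathbb E[g(\Lambda,\sigma)+Z]$.

For $q\in\mathcal Q$, consider at each moment the least conditional expectation of $\operatorname{cost}(\bar C')-(p+q_{C'})Y_{C'}$ that can be obtained by re-optimizing the remaining decisions in $\bar C'$. Denote it by $P^q_{C'}$. It depends only on the announcements and on the draws and decisions in $\bar C'$.

The process $P^q=\sum_{C'}P^q_{C'}$ starts at $\sum_{C'}V_{C'}(p+q_{C'})$ and ends at $Z-q\cdot\Lambda$. A decision can only increase it. A *chance move*, that is, an announcement or the draws of one step, changes it by a martingale difference.

Let $\Theta^q$ be the sum of these differences over all chance moves except the announcements belonging to $\sigma$. Let $\zeta$ consist of the draws of all possible steps and the digits outside $\sigma$. It is independent of $\sigma$, so the omitted differences have mean zero also given $\zeta$. Therefore
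$$\mathbb E[Z-q\cdot\Lambda\mid\zeta]\ \ge\ \sum_{C'}V_{C'}(p+q_{C'})+\mathbb E[\Theta^q\mid\zeta].\tag{14}$$

We claim that
$$\mathbb E(\Theta^q-\Theta^0)^2\le33B^2HR\,\eta\,U_C^2.\tag{15}$$
By the orthogonality of martingale differences, the left-hand side is the sum of the expected squared changes of $\Delta=P^0-P^q$ over the chance moves included. There are three cases.

*Levels $\ell\le\ell(C)$.* The children have made all their decisions and $\sigma$ is known. So $\Delta=q\cdot\Lambda$ does not change.

*Levels $\ell>\ell(C)$ in $S_C$.* Only draws are included, and they occur in at most $BHR$ steps. If $C'$ feeds $w$, then $0\le P^0_{C'}-P^q_{C'}\le d_wm_{C'}$. If it feeds no port, this difference is zero. In one step the changes for different children are conditionally independent and have mean zero. By (11), these levels contribute at most $B^2HR\,\eta\,U_C^2$.

*Levels $\ell>\ell(C)$ outside $S_C$.* Let $\mu_\ell$ be the sum of $D_im_i$ over the parts of level $\ell$ in $\bar C$ that are not muted. By (13), $\mu_\ell\le\eta U_C$.

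Modify the problem by treating the final outputs of level $\ell$ as zero, both in the lower levels and in the subsidy terms. By Proposition 3(a) and the bound on subsidies, this changes each of $P^0$ and $P^q$ by at most $\mu_\ell$ at every moment of level $\ell$.

Neither $p$ nor $q$ depends on $\omega_\ell$. In the modified problem the events of level $\ell$ therefore affect only the costs of level $\ell$, and these do not involve $q$. So the modified $\Delta$ is constant throughout level $\ell$. Each of the at most $2B$ chance moves of this level thus changes the true $\Delta$ by at most $4\mu_\ell$. These levels contribute at most $32B\sum_\ell\mu_\ell^2\le32B\eta U_C^2$.

This proves (15). By the choice of $\eta=1/f(B,R)$,
$$\mathbb E\max_{q\in\mathcal Q}\big|\mathbb E[\Theta^q-\Theta^0\mid\zeta]\big|\le\big(33|\mathcal Q|B^2HR\,\eta\big)^{1/2}U_C\le\gamma U_C.\tag{16}$$

For fixed $\zeta$, the inflow is a function of $\sigma$. Round it down to a plan $s$, and let $q$ attain the inner maximum of the proposition for this $s$. Then $q\cdot\Lambda\ge q\cdot s$, and Proposition 3(a) gives $g(\Lambda,\sigma)\ge g(s,\sigma)-\gamma U_C$.

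By (14), $\mathbb E[g(\Lambda,\sigma)+Z\mid\zeta]$ is therefore at least the min–max value, minus $\gamma U_C$, plus $\mathbb E[\Theta^q\mid\zeta]$. Although $q$ depends on $\zeta$, the last term has expectation at least $-\gamma U_C$, by (16) and $\mathbb E\Theta^0=0$. □

The algorithm evaluates the recursion
$$W_C(p)=\min_s\max_{q\in\mathcal Q}\Big\{\mathbb E[g(s,\sigma)+q\cdot s]+\sum_{C'}W_{C'}(p+q_{C'})\Big\}.\tag{17}$$
Let $e_C=2\gamma\sum_{C''\subseteq\bar C}U_{C''}$, the sum being over clusters. Proposition 4 and induction give
$$W_C(p)\le V_C(p)+e_C.\tag{18}$$

**Proposition 5** (a local strategy nearly attains the bound). *For rational $p$, one can compute in polynomial time $W_C(p)$, a local strategy for $\bar C$ with*
$$\mathbb E[\operatorname{cost}(\bar C)-pY_C]\le W_C(p)+e_C,$$
*and the function $\mathbb E[Y_C\mid(\omega_\ell)_{\ell\in S_C}]$. The decisions in each cluster $C''$ use no digits outside $S_{C''}$.*

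*Proof.* We use induction from the leaves. Let $s$ attain the minimum in (17). For $q\in\mathcal Q$, let $\Lambda^q$ be the expected inflow given $\sigma$ when each child uses its strategy for the subsidy $p+q_{C'}$. Define
$$\Psi(q,q')=\sum_{C'}W_{C'}(p+q_{C'})+\mathbb E\big[g(s,\sigma)+q\cdot\Lambda^q+q'\cdot(s-\Lambda^q)\big].$$
This is affine in $q'$. For each $q'$ in the convex hull of $\mathcal Q$, there is a $q\in\mathcal Q$ with $|q_w-q_w'|\le\gamma d_w$ throughout. For this $q$ we have $\Psi(q,q')\le W_C(p)+\gamma U_C$. By the minimax theorem for matrix games, there is a distribution $\alpha$ on $\mathcal Q$ with
$$\sum_q\alpha_q\Psi(q,q')\le W_C(p)+\gamma U_C\qquad\text{for all }q'\in\mathcal Q.\tag{19}$$
It is found by a linear program of constant dimension.

The strategy is as follows. Each child independently selects $q$ according to $\alpha$, and uses its strategy for $p+q_{C'}$ with an independent seed. The cluster $C$ uses the strategy of Proposition 3(b) for the inflow $s(\sigma)$, whatever the actual inflow may be. This strategy is local and uses only the permitted digits.

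Put $\bar\Lambda=\sum_q\alpha_q\Lambda^q=\mathbb E[\Lambda\mid\sigma]$. Apply (19) with $q_w'=d_w$ where $s_w>\bar\Lambda_w$, and $q_w'=0$ elsewhere. Together with Proposition 3(a) and the induction hypothesis, this gives
$$\mathbb E[\operatorname{cost}(\bar C)-pY_C]\le W_C(p)+\gamma U_C+\sum_{C'}e_{C'}+\sum_wd_w\,\mathbb E|\Lambda_w-\bar\Lambda_w|.\tag{20}$$

To bound the last sum we use the following consequence of the Efron–Stein inequality [6, Ch. 3]. If changing the $j$th of a family of independent variables changes a function by at most $\beta_j$, then the variance of the function is at most $\sum_j\beta_j^2$.

Given $\sigma$, the quantity $d_w\Lambda_w$ is a function of two kinds of independent variables. There is one variable for each child, comprising the seeds and draws in its subtree. There are also the digits $\omega_\ell$ with $\ell\notin S_C$. By (11), the variables of the first kind contribute at most $\eta BU_C^2$ to the variance.

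A digit $\omega_\ell$ with $\ell\notin S_C$ can affect only the outputs of level $\ell$ and the outputs in subtrees $\bar C''$, strictly below $C$, such that $\ell$ is marked at $C''$. If all parts of level $\ell$ in $\bar C$ are muted, it affects nothing. Otherwise $U_{C,\ell}\le\eta U_C$ by (13), and the digit changes $d_w\Lambda_w$ by at most
$$U_{C,\ell}+\sum_{C''}U_{C''}\le U_{C,\ell}+R\sum_{C''}U_{C'',\ell}\le HR\,U_{C,\ell}.$$
The conditional variance is thus at most $\eta(B+H^2R^2)U_C^2$. There are at most $HB$ ports, so the choice of $\eta$ makes the last sum in (20) at most $\gamma U_C$. This proves the cost bound.

The expected output is obtained from Proposition 3(b) and the corresponding functions for the children. The recursion has depth at most $H$, and each cluster is called with a bounded number of subsidies. All tables and linear programs in the recursion have bounded dimension. Hence the running time and the lengths of all numbers are polynomial. □

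### 6.3 The approximation guarantee

*Proof of Theorem 1.* Compute the normalized instance and make the choices of Section 5.1. The number of levels is polynomial, since the numbers $r_v$ have polynomial length. Apply Proposition 5 to the root cluster with $p=0$. By (18), the resulting local strategy has expected cost at most $Z^*+4\gamma HU$.

By Propositions 2 and 1, the corresponding policy has cost rate at most
$$\mathrm{OPT}'+O(\gamma)U\le(1+O(\varepsilon))\mathrm{OPT}.$$
Its decisions require only the current counters, draws, and calendar digits, together with the stored tables. Dividing $\varepsilon$ by a constant that depends on $H$ completes the proof. □

**Corollary 1** (finite horizons). *Let $\mathrm{OPT}_t$ be the least expected cost over $[0,t]$ from given initial ages. An initial overhaul, followed by the policy of Theorem 1 started at a uniformly random point of its period, has expected cost at most*
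$$(1+\varepsilon)\mathrm{OPT}_t+(2+\varepsilon)\,c(\mathcal V).$$

*Proof.* By monotonicity, a policy for the given ages can also be used on new parts. Repeating it with an overhaul every $t$ time units shows that $t\cdot\mathrm{OPT}\le\mathrm{OPT}_t+c(\mathcal V)$.

The policy of Theorem 1 renews itself in every period. When it is started at a uniformly random point, with a simulated past, its expected cost over $t$ time units is $t$ times its cost rate. After the initial overhaul the real parts are no older than the simulated ones, so monotonicity applies. □

## 7 Conclusions and future research

For independent parts with non-decreasing failure rates in a hierarchy of fixed height, the size of the state space does not prevent the computation of nearly optimal long-run policies. The policies obtained are also decentralized. After an initial randomization, each cluster decides from the calendar and its own draws. The interaction between clusters is settled in advance through the subsidies.

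The degree of the polynomial grows extremely fast with $1/\varepsilon$ and $H$, and the algorithm is not meant to be implemented as it stands. It would be useful to test the recursion (17) with small, hand-chosen parameters on engine and wind farm data.

Three theoretical questions remain open. The first is whether the height can be left unbounded; our proof uses the bound in the truncation, in the choice of constants, and in the recursion. The second is whether the additive term in Corollary 1 can be removed. The third concerns failure rates that are not monotone, such as those caused by maintenance itself, for which an additional replacement may do harm.
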